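# Private Over-the-Air Federated Learning Under Timing Offsets: How Many Waveforms Must Carry Only Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air federated learning (OTA-FL) amplifies privacy because each of $m$ devices hides under the noise sent by all the others. At a band-limited edge, this noise occupies only $p$ waveforms, and a signal that arrives slightly late sticks out of their span. We determine how much of the band this costs. Suppose that timing offsets are at most a fraction $\Delta$ of the slot, and that the server can understate the common channel gain by a factor of up to $\kappa$. When $\kappa$ exceeds a fixed power of $mp/\Delta$, the number of waveforms that linear aggregation must give up to keep its amplification is

$$\Theta\left(\min\left\{p,\ p\Delta+\frac{\log\kappa}{\log\left(2+\frac{\log\kappa}{p\Delta}\right)}\right\}\right).$$

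For every waveform family and every encoder, linear or not, this many dimensions of each transmission must satisfy local differential privacy. If receiver noise is wholly untrusted, no finite family supports any amplification without shared keys. Conversely, a lightweight rule with noise-only guard waveforms meets the bound and restores the learning rates known for perfect timing. The lower bound rests on a new estimate for the angles between a space of time-limited signals and its translates, proved with the matrix geometric mean.

**Index Terms**—Federated learning, over-the-air computing, differential privacy, timing offsets, principal angles

## 1 Introduction

In OTA-FL, edge devices modulate their gradients onto common waveforms and transmit together, so the channel computes the sum. This saves bandwidth, and it also helps privacy. When every device adds Gaussian noise, each gradient is covered by $m$ noise terms, and the privacy loss falls by a factor of $\sqrt m$ [2].

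Tao et al. [1] brought this amplification to the band-limited edge, where only $p$ orthonormal waveforms are available for a model of dimension $d>p$. Their algorithm PROBE sends $p$ randomly chosen coordinates per round. They show that its final utility does not depend on $p$, so a narrow band costs only time. Their privacy guarantee withstands a server that rescales the channel state information (CSI) of all devices by a common factor.

### 1.1 Challenges and Prior Art

The analysis in [1] identifies the server's view with the outputs of $p$ matched filters. This is exact when all signals arrive at the same instant. Otherwise, part of a late signal lies outside the span of the waveforms, where the punctual devices supply no noise. Offsets arise from propagation, and a server that issues timing commands can also create them.

Receiver noise covers every direction and can itself provide privacy [3]. However, a server that manipulates the pilots can make this noise look much stronger than it is. For that reason, [1] counts it only through a known cap on the signal-to-noise ratio (SNR), and [4] does not count it at all. Other work treats multi-antenna servers [5], [6] and correlated perturbations [7], again with synchronous symbols.

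It is well known that asynchrony helps a receiver separate users [8], for instance through the interference-free end of a collision [9]. In OTA-FL, misalignment and oversampling have been studied as matters of accuracy [10], [11]. We know of no bound on what they cost in differential privacy. We therefore ask:

*Can any choice of $p$ waveforms preserve privacy amplification under both timing offsets and the common CSI attack, and how many of the waveforms can still carry data?*

The difficulty is that the waveforms are arbitrary. Classical time–frequency theory [12] treats particular spaces. Results on almost invariant subspaces, such as [13], assume exact rank bounds under a whole group. Here we have only approximate rank bounds under short delays, and the hidden directions may change with the delay.

### 1.2 Main Contributions

- **An attack at ordinary SNR.** With Fourier subcarriers, an offset of a fraction of a sample reduces the amplification of PROBE to a constant, however large $m$ is (Theorem 2).
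- **A remedy.** Our algorithm GUARD puts noise on all $p$ waveforms and data on a subspace of codimension $g$. It is private under all admissible offsets and gains, and it has the utility of PROBE with $p-g$ waveforms (Theorems 3 and 4).
- **A matching converse.** For large $\kappa$, no waveform family improves on this $g$ by more than a constant factor (Theorems 5 and 6, Corollary 1).
- **A critical bandwidth.** A sufficiently narrow band forces every protocol into the local model. For Fourier subcarriers, the transition is near $p=\log\kappa/\log(1/\Delta)$ (Corollary 2). Thus, with offsets, a narrow band costs accuracy as well as time.

### 1.3 Organization

Section 2 gives the model and Section 3 the algorithm. Section 4 contains the results and proofs. Section 5 evaluates the guard cost numerically, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Federated Learning at the Edge

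There are $m\ge5$ devices. Device $i$ has a local risk $F_i:\mathbb R^d\to\mathbb R$ determined by its dataset, and the goal is to minimize $F=\frac1m\sum_iF_i$. As in [1], we assume $p<d$ and

$$|\partial_jF_i(w)|\le L/\sqrt d\quad\text{for all }i,j,w.\tag{1}$$

### 2.2 Over-the-Air Computing and Communication Model

A *waveform family* is an orthonormal set $s_1,\dots,s_p\in L^2(\mathbb R)$ supported in the slot $[0,1]$. No smoothness is assumed. Write $Sx=\sum_jx_js_j$, let $V$ be the range of $S$, and let $P$ be the orthogonal projection onto $V$. The delay operator is $D_\tau f=f(\cdot-\tau)$.

In round $t$, the server broadcasts a message and device $i$ chooses $X_{i,t}\in\mathbb R^p$. The server receives

$$y_t=a\sum_{i=1}^mD_{\tau_i}SX_{i,t}+z_t,\qquad a\in[1,\kappa],\quad\tau_i\in[0,\Delta].\tag{2}$$

Here $0<\Delta\le\frac12$, and $z_t$ is unit white Gaussian noise. Rounds do not overlap in time.

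Each device inverts its perceived channel, and amplitudes are normalized so that the advertised gain is $1$. The factor $a$ is the common CSI attack of [1], [4], and $\kappa$ comes from the known cap on the true SNR. The power constraint is $\mathbb E\|X_{i,t}\|^2\le\hat\alpha_i$, where $\hat\alpha_i$ is the perceived effective SNR in these units.

The *nominal run* has $a=1$ and all $\tau_i=0$. In it, the matched filters output $S^*y_t=\sum_iX_{i,t}+\mathcal N(0,I_p)$, and the rest of $y_t$ is independent noise.

For odd $p$, the *Fourier family* consists of $1$, $\sqrt2\cos2\pi jt$ and $\sqrt2\sin2\pi jt$, for $1\le j\le(p-1)/2$, restricted to $[0,1]$. One sample lasts $1/p$, so $p\Delta$ is the offset range in samples.

### 2.3 Differential Privacy and Threat Model

We use Gaussian differential privacy (GDP) [14] at the device level. A mechanism is $\mu$-GDP if distinguishing two inputs that differ in one device's dataset is at least as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(\mu,1)$. This property survives post-processing, and $T$ adaptively chosen $\mu_0$-GDP steps are $\mu_0\sqrt T$-GDP. It implies $(\varepsilon,\delta)$-DP with $\varepsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$.

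A device may compute $X_{i,t}$ in any way from its data, the broadcasts and its own randomness. As in [1], devices share no secret keys. They do not know $a$ or the offsets.

**Definition 1** (Robust privacy). A protocol is *robustly $\mu$-private* if the server's view is $\mu$-GDP however the server adaptively chooses the broadcasts, the gain and the offsets in (2).

Utility is measured in the nominal run.

A *linear rule with $k$ coordinates* is a one-round protocol of the following form. Device $i$ holds $u_i\in\mathbb R^k$ with $\|u_i\|\le1$ and sends $X_i=Au_i+\nu_i$, with independent $\nu_i\sim\mathcal N(0,\Sigma_i)$. The server applies a linear map to $S^*y$ and obtains an estimate of $\sum_iu_i$ that is unbiased in the nominal run.

For comparison, a trusted curator using the Gaussian mechanism has variance $4/\mu^2$ in each direction. If every device protects itself alone, the variance is $4m/\mu^2$.

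**Definition 2** (Guard number). A robustly $\mu$-private linear rule is *amplifying* if its variance is below $4m/\mu^2$ in every unit direction. Let $k_{\max}$ be the largest number of coordinates of an amplifying rule, over all waveform families and with no power limit, or $0$ if there is none. The *guard number* is $g^*=p-k_{\max}$.

### 2.4 Other Useful Notations

Logarithms are natural. We write $\|\cdot\|_1$ and $\|\cdot\|_{\rm HS}$ for the trace and Hilbert–Schmidt norms, and $\preceq$ for the semidefinite order.

Let $Q,Q'$ be orthogonal projections of equal finite rank. The singular values of $I-Q$ restricted to the range of $Q'$ are the *sines of the principal angles* between the two ranges. The nonzero eigenvalues of $Q'-Q$ are the nonzero sines and their negatives.

Let $\sigma_1(\tau)\ge\dots\ge\sigma_p(\tau)$ be the sines between $V$ and $D_\tau V$, that is, the singular values of $(I-P)D_\tau S$. The *exposure* of a family is

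$$r=\max_{0\le\tau\le\Delta}\#\{j:\sigma_j(\tau)\ge\sqrt m/\kappa\}.\tag{3}$$

We also put

$$\Gamma=p\Delta+\frac{\log\kappa}{\log\left(2+\frac{\log\kappa}{p\Delta}\right)}.$$

**Lemma 1** (Ando–Li–Mathias [15]). For each $n\ge2$, there is a positive definite mean $\mathsf G(M_1,\dots,M_n)$ of positive definite matrices with the following properties.

1. It is symmetric in its arguments and monotone in each, and $\mathsf G(M,\dots,M)=M$.
2. Multiplying one argument by $c>0$ multiplies the mean by $c^{1/n}$.
3. $\mathsf G(OM_1O^\top,\dots,OM_nO^\top)=O\,\mathsf G(M_1,\dots,M_n)\,O^\top$ for invertible $O$.
4. $\log\det\mathsf G(M_1,\dots,M_n)=\frac1n\sum_j\log\det M_j$.

## 3 Our Proposed Methods

### 3.1 Over-the-Air Aggregation Rule

We use the Fourier family, leaving one waveform unused if $p$ is even. From here on, our rule is described for odd $p$. Let $g\ge1$ be the least integer with

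$$\xi:=\sqrt2\,\frac{(\pi p\Delta)^g}{g!}\le\frac1\kappa,\tag{4}$$

and suppose that $k=p-g\ge1$. Regard the elements of $V$ as trigonometric polynomials, and choose a $k$-dimensional subspace $U\subset V$ on which

$$f(0)=f'(0)=\dots=f^{(g-1)}(0)=0.$$

By periodicity, the same conditions hold at $1$. Let $A\in\mathbb R^{p\times k}$ be an isometry such that $SA$ has range $U$. It can be applied in $O(pg)$ time using $g$ Householder reflections.

Given a per-round privacy level $\mu_0$, put $\lambda=\mu_0/\sqrt8$. The rule has three steps.

**Step 1. Edge-Flat Precoding:** Device $i$ forms $\lambda Au_i$.

**Step 2. Full-Band Perturbation:** It sends $X_i=\lambda Au_i+\nu_i$, where $\nu_i\sim\mathcal N(0,I_p/m)$. The $g$ directions orthogonal to $U$ carry only noise. These are the *guard waveforms*.

**Step 3. Post-Processing at Server:** The server outputs $\hat u=A^\top S^*y/\lambda$. In the nominal run,

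$$\hat u=\sum_iu_i+\mathcal N\!\left(0,\frac{16}{\mu_0^2}I_k\right).\tag{5}$$

**Remark 1** (Origin of the precoder). Derivative constraints at symbol edges come from $N$-continuous OFDM [16], where they reduce out-of-band emission. Here they are imposed on the data but not on the noise.

### 3.2 OTA-FL Algorithm

GUARD combines this rule with the common random mask of [1].

**Phase 1. Initialization:** For $T$ rounds and a target $\mu$, the devices compute $g$ and $A$. They set $\mu_0=\mu/\sqrt T$ and $\beta=k/d$.

**Phase 2. Model Training:** In round $t$, the server broadcasts $w_{t-1}$ and a uniformly random set $C_t\subset[d]$ of size $k$. Device $i$ applies the rule to

$$u_i=\frac{[\nabla F_i(w_{t-1})]_{C_t}}{L\sqrt\beta}.$$

By (1), $\|u_i\|\le1$ for every set of size $k$. The server forms the vector $\hat v_t$ that equals $L\hat u/(m\sqrt\beta)$ on $C_t$ and zero elsewhere. It then updates $w_t=w_{t-1}-\eta\hat v_t$.

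## 4 Main Results

### 4.1 Power Compatibility

**Theorem 1** (Power compatibility). GUARD meets the power constraints whenever $\min_i\hat\alpha_i\ge\mu^2/(8T)+p/m$.

*Proof of Theorem 1.* Since $A$ is an isometry, $\mathbb E\|X_i\|^2=\lambda^2\|u_i\|^2+p/m$. ∎

### 4.2 Privacy Guarantees

We first show what happens without guard waveforms. In PROBE, a device whose gradient coordinates all equal $L/\sqrt d$, or all equal $-L/\sqrt d$, sends

$$X=\pm b\mathbf 1+\mathcal N(0,\sigma^2I_p)$$

for some $b,\sigma>0$, whatever the mask. Its own noise gives the privacy level $\mu_{\rm loc}=2b\sqrt p/\sigma$. With perfect timing, superposition improves this to at most $\mu_{\rm loc}/\sqrt m$.

**Theorem 2** (Leakage without guard waveforms). Use the Fourier family. Let this device have offset $\tau=\theta/p$, where $0<\theta\le1/8$, and let all the others have offset $0$. If the round is $\mu$-GDP, then

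$$\mu^2\ge\frac{\mu_{\rm loc}^2}{9}\cdot\frac{\theta a^2\sigma^2}{1+\theta a^2\sigma^2}.$$

*Proof of Theorem 2.* Only the late device is heard on $(1,1+\tau]$. Integrating $y$ over this interval gives $a\langle X,\omega\rangle+\mathcal N(0,\tau)$, where $\omega_j=\int_{1-\tau}^1s_j$. Since $\sum_js_j(t)^2=p$, we have $\|\omega\|^2\le p\tau^2$.

For $t\in[1-\tau,1]$, every subcarrier phase is within $\pi/8$ of a multiple of $2\pi$. Each cosine–sine pair therefore contributes at least $\sqrt2(\cos\frac\pi8-\sin\frac\pi8)>\frac23$ to $\sum_js_j(t)$. Hence $\langle\mathbf 1,\omega\rangle\ge p\tau/3=\theta/3$.

The statistic is Gaussian under both signs. Its two means differ by at least $2ab\theta/3$, and its variance is at most $\tau(1+\theta a^2\sigma^2)$. Dividing the squared difference by the variance gives the claim. ∎

The guard waveforms work because a delayed data signal is almost a signal that the other devices could have sent as noise.

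**Lemma 2** (Delays are almost cyclic on $U$). Let $f\in U$ and $|\tau|\le\Delta$. Let $f_\tau\in V$ be the cyclic shift of $f$ by $\tau$ on $[0,1]$. Then $\|f_\tau\|=\|f\|$ and $\|D_\tau f-f_\tau\|\le\xi\|f\|$.

*Proof of Lemma 2.* Let $\tilde f$ be the periodic extension of $f$, and let $\mathcal I$ be the interval between $0$ and $-\tau$. The two shifts differ only on two intervals of length $|\tau|$, and

$$\|D_\tau f-f_\tau\|^2=2\|\tilde f\|_{L^2(\mathcal I)}^2.$$

The function $\tilde f$ vanishes to order $g$ at $0$. Taylor's formula with integral remainder and Young's inequality give

$$\|\tilde f\|_{L^2(\mathcal I)}\le\frac{|\tau|^g}{g!}\|\tilde f^{(g)}\|_{L^2(\mathcal I)}.$$

By Parseval's identity, the last norm is at most $(\pi p)^g\|f\|$. ∎

**Theorem 3** (Robust privacy). The aggregation rule is robustly $\mu_0$-private, and GUARD is robustly $\mu$-private.

*Proof of Theorem 3.* Condition on the past and on the server's choices for the round. Changing the dataset of device $i$ adds $aD_{\tau_i}f$ to $y$, for some $f\in U$ with $\|f\|\le2\lambda$. Apply Lemma 2 with $\tau=\tau_i-\tau_j$ and average over $j$ to obtain

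$$D_{\tau_i}f=\frac1m\sum_{j=1}^mD_{\tau_j}f_{\tau_i-\tau_j}+\zeta,\qquad\|\zeta\|\le\xi\|f\|.$$

The same change in $y$ therefore results from shifting each $\nu_j$ by $S^*f_{\tau_i-\tau_j}/m$ and the receiver noise by $a\zeta$. For the standard Gaussian variables $(\sqrt m\,\nu_1,\dots,\sqrt m\,\nu_m,z)$, this is a shift of squared norm

$$m\cdot\frac{\|f\|^2}{m}+a^2\|\zeta\|^2\le4\lambda^2(1+\kappa^2\xi^2)\le\mu_0^2.$$

Post-processing gives $\mu_0$-GDP for the round, and composition gives $\mu$-GDP for $T$ rounds. ∎

**Remark 2** (The curator's constant). For $s\ge1$, use device noise of variance $s^2/m$, require $\xi\le1/(\kappa s^2)$, and take $\lambda=\mu_0s/(2\sqrt{1+s^{-2}})$. The same proof applies, and the variance in (5) becomes $4(1+s^{-2})^2/\mu_0^2$. With spare power and enough waveforms, the rule thus approaches the curator's variance.

### 4.3 Utility Analysis

**Theorem 4** (Utility). Let $F$ be $H$-smooth, put $F_0=F(w_0)-\inf F$, and take $\eta=\beta/H$. In the nominal run,

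$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le\frac{2HF_0d}{kT}+\frac{16L^2kT}{m^2\mu^2}.$$

If $F$ also satisfies the Polyak–Łojasiewicz (PL) condition $\|\nabla F\|^2\ge2\chi(F-\inf F)$, then

$$\mathbb EF(w_T)-\inf F\le F_0e^{-\chi kT/(Hd)}+\frac{8L^2kT}{\chi m^2\mu^2}.$$

*Proof of Theorem 4.* We follow the descent argument of [1]. By (5), given $w_{t-1}$, the vector $\hat v_t$ is unbiased for $\nabla F(w_{t-1})$, and

$$\mathbb E\|\hat v_t\|^2=\frac{\|\nabla F(w_{t-1})\|^2}{\beta}+\frac{16L^2dT}{m^2\mu^2}.$$

Smoothness then gives

$$\mathbb EF(w_t)\le\mathbb EF(w_{t-1})-\frac{\beta}{2H}\left(\mathbb E\|\nabla F(w_{t-1})\|^2-\frac{16L^2kT}{m^2\mu^2}\right).$$

Summing over $t$ proves the first bound. Inserting the PL condition and unrolling the recursion proves the second. ∎

**Remark 3** (Comparison with perfect timing). Treating $L,H,F_0,\chi$ as constants and tuning $T$ gives the rates $O(\sqrt d/(m\mu))$ and $\tilde O(d/(m^2\mu^2))$ of [1]. The number of rounds grows by a factor of order $p/(p-g)$.

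If offsets remain in an honest run, each $u_i$ is received through a matrix within $\pi p\Delta+\xi$ of the identity, by Lemma 2 and Parseval's identity. Theorem 4 does not include this ordinary misalignment error.

### 4.4 Lower Bounds

#### 4.4.1 Every Waveform Family Is Exposed

**Theorem 5** (Exposure). There are absolute constants $c_0,c_1>0$ such that every waveform family satisfies the following.

1. If $\kappa\ge6\sqrt m/\Delta$, then $r\ge p\Delta/6$. In particular, $r\ge1$.
2. If $\kappa\ge(mp/\Delta)^{c_0}$, then $r\ge c_1\min\{p,\Gamma\}$.
3. If $\log\kappa\ge\log m+c_0p^3\log(2p/\Delta)$, then $r=p$.

The starting point is that a space of time-limited signals must move when it is delayed.

**Lemma 3.** Let $W$ be a $q$-dimensional space of functions supported in $[0,2]$, and let $0<h\le1$. The sines between $W$ and $D_hW$ sum to at least $qh/3$.

*Proof of Lemma 3.* Let $Q_j$ project onto $D_{jh}W$, and put $N=\lceil2/h\rceil\le3/h$. The ranges of $Q_0$ and $Q_N$ are orthogonal, so

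$$2q=\|Q_N-Q_0\|_1\le N\|Q_1-Q_0\|_1.$$

The last norm is twice the sum of the sines. ∎

This lemma accounts for the term $p\Delta$. For the other term, we use a small exposure to construct a space that moves too little to satisfy Lemma 3. The construction averages the translates of $V$. Averaging an orbit is a classical way to find an invariant object, as in Cartan's fixed-point theorem. We use the geometric mean because its determinant identity limits the number of intermediate eigenvalues.

*Proof of Theorem 5.* Lemma 3 gives $\sum_j\sigma_j(\Delta)\ge p\Delta/3$. The sines below $\Delta/6$ contribute at most $p\Delta/6$, and every sine is at most $1$. This proves Part 1.

For Parts 2 and 3, define $\Lambda$ by $e^{-2\Lambda}=\sqrt m/\kappa$. Taking $c_0$ large makes $\Lambda$ exceed any fixed multiple of $\log(2p/\Delta)$. In particular, Part 1 applies. Put $n=\lceil\Lambda\rceil$ and $h=\Delta/n$.

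**Step 1. Average the translates.** Let $P_j$ project onto $D_{jh}V$, and set

$$\mathcal H=\sum_{j=0}^nD_{jh}V,\qquad\mathcal H_0=\sum_{j=0}^{n-1}D_{jh}V.$$

All matrices below act on $\mathcal H$, whose dimension is at most $(n+1)p$. Define

$$M_j=I+(e^\Lambda-1)P_j,\qquad G=\mathsf G(M_0,\dots,M_{n-1}).$$

By monotonicity, $I\preceq G\preceq I+(e^\Lambda-1)\Pi$, where $\Pi$ projects onto $\mathcal H_0$. Write the eigenvalues of $G$ as $e^{x_1}\ge e^{x_2}\ge\cdots$. Then $0\le x_i\le\Lambda$, and every eigenvector with $x_i>0$ lies in $\mathcal H_0$. The determinant identity gives $\sum_ix_i=p\Lambda$.

**Step 2. The average changes little under one delay.** Extend the isometry $D_h:\mathcal H_0\to\mathcal H$ to an orthogonal map $O$ of $\mathcal H$. Then $OM_jO^\top=M_{j+1}$ for $j<n$. Since $M_n\preceq e^\Lambda M_0$, Lemma 1 gives

$$OGO^\top=\mathsf G(M_1,\dots,M_n)\preceq\mathsf G(M_1,\dots,M_{n-1},e^\Lambda M_0)=e^{\Lambda/n}G.$$

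Consequently,

$$\|G^{-1/2}OG^{1/2}\|\le\sqrt e.\tag{6}$$

**Step 3. Few eigenvalues are intermediate.** Let $K_j$ be the positive part of $M_j-M_0$. Its nonzero eigenvalues are the nonzero numbers $(e^\Lambda-1)\sigma_i(jh)$. The matrix $B_j=M_0+K_j$ dominates both $M_0$ and $M_j$. Since $M_0\succeq I$, definition (3) yields

$$\log\det B_j\le\log\det M_0+\log\det(I+K_j)\le p\Lambda+r\Lambda+pe^{-\Lambda}.$$

The last term is at most $1$. Hence $B=\mathsf G(B_0,\dots,B_{n-1})$ satisfies

$$B\succeq G,\qquad B\succeq M_0,\qquad\log\det B\le(p+r)\Lambda+1.$$

The $p$ largest eigenvalues of $B$ are at least $e^\Lambda$. The logarithms of the others therefore sum to at most $r\Lambda+1$. Using $G\preceq B$ and $\sum_ix_i=p\Lambda$, we get

$$\sum_{i\le p}(\Lambda-x_i)=\sum_{i>p}x_i\le r\Lambda+1.\tag{7}$$

**Step 4. Cut the spectrum in a gap.** Consider an open interval in $[0,\Lambda]$ of length $\ell$. Suppose that it contains at most $J$ of the $x_i$, where $J\ge1$, and that at least $q>0$ of them lie at or above its upper end. Put $\gamma=\ell/(8J)$. We claim that

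$$\frac{q\Delta}{3n}\le\frac{e^{-\gamma}}{\gamma}+(n+1)p\,e^{-\ell/4}.\tag{8}$$

From the middle half of the interval, remove all points within distance $\gamma$ of an $x_i$ that lies in the interval. The remaining set has measure at least $\ell/4=2J\gamma$. Over this set, each such $x_i$ contributes at most $2e^{-\gamma}$ to the integral of

$$Z(x)=\sum_ie^{-|x-x_i|}.$$

Every other $x_i$ is at distance at least $\ell/4$ from the set. So at some remaining point $x$, the value $Z(x)$ is at most the right side of (8).

Let $W$ be spanned by the eigenvectors with $x_i>x$, and let $Q$ project onto $W$. Then $\dim W\ge q$ and $W\subset\mathcal H_0$. Thus $W$ is supported in $[0,2]$, and $O=D_h$ on $W$. By (6),

$$\begin{aligned}\|(I-Q)OQ\|_1&\le\|(I-Q)G^{1/2}\|_{\rm HS}\,\|G^{-1/2}OG^{1/2}\|\,\|G^{-1/2}Q\|_{\rm HS}\\&\le\sqrt e\,\Big(\sum_{x_i<x}e^{x_i-x}\Big)^{1/2}\Big(\sum_{x_i>x}e^{x-x_i}\Big)^{1/2}\le Z(x).\end{aligned}$$

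By Lemma 3, the left side is at least $qh/3$. This proves (8).

**Step 5. Proof of Part 2.** We may assume $r\le p/16$. Use the interval $(\Lambda/4,3\Lambda/4)$.

The right side of (7) is at most $2r\Lambda$. So at most $8r$ indices $i>p$ have $x_i>\Lambda/4$, and at most $8r$ indices $i\le p$ have $x_i<3\Lambda/4$. We can therefore take $J=16r$ and $q=p/2$, which gives $\gamma=\Lambda/(256r)$.

For large $c_0$, the last term of (8) is at most half of the left side. Hence $\gamma e^\gamma\le12n/(p\Delta)$, and so

$$r\ge\frac{\Lambda}{256\log\big(e+24\Lambda/(p\Delta)\big)}.$$

Since $\frac14\log\kappa\le\Lambda\le\frac12\log\kappa$, this bound and Part 1 together prove Part 2.

**Step 6. Proof of Part 3.** Suppose $r\le p-1$. Then (7) gives $\sum_{i\le p}x_i\ge\Lambda-1$, so $x_1\ge\Lambda/(2p)$.

Use the interval $(\Lambda/(4p),\Lambda/(2p))$. Since $\sum_ix_i=p\Lambda$, we can take $J=4p^2$ and $q=1$. Then $\gamma=\Lambda/(128p^3)\ge1$, and (8) implies

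$$\frac{\Delta}{3n}\le e^{-\Lambda/(128p^3)}+(n+1)p\,e^{-\Lambda/(16p)}.$$

The hypothesis of Part 3 gives $\Lambda\ge\frac{c_0}2p^3\log(2p/\Delta)$. For large $c_0$, this contradicts the last inequality. ∎

#### 4.4.2 Exposed Dimensions Receive No Amplification

**Theorem 6** (Converse). Fix a waveform family with exposure $r$. There is an $r$-dimensional subspace $E\subset\mathbb R^p$, with projection $\Pi_E$, such that every robustly $\mu$-private protocol has the following properties.

1. Suppose that device $i$ answers each broadcast by publishing
$$R_{i,t}=\Pi_E\big(X_{i,t}+\mathcal N(0,I_p/m)\big).$$
These reports are $\mu$-GDP on their own, against any adaptive broadcaster. The nominal filter output in $E$ is distributed as $\sum_iR_{i,t}$.
2. If the protocol is a linear rule with $k>p-r$ coordinates, its variance is at least $4m/\mu^2$ in some unit direction.
3. If $r=p$, the entire nominal run can be simulated by an interactive protocol in the local model with $\mu$-GDP devices. For $\mu\le1$, any resulting estimate of the average of private bits $b_i\in\{\pm1\}$ has worst-case mean squared error at least $0.6/m$.

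*Proof of Theorem 6.* Let $\tau$ attain the maximum in (3). Let $e_j$ and $\psi_j$, for $j\le r$, be the leading right and left singular vectors of $(I-P)D_\tau S$. Take $E$ to be the span of the $e_j$.

*Part 1.* The server sets $a=\kappa$, gives device $i$ the offset $\tau$, and gives all the others offset $0$. Each $\psi_j$ is orthogonal to $V$, so

$$\frac{\langle y_t,\psi_j\rangle}{\kappa\sigma_j(\tau)}=\langle X_{i,t},e_j\rangle+\mathcal N\!\left(0,\frac1{\kappa^2\sigma_j(\tau)^2}\right).$$

These noise terms are independent and have variance at most $1/m$. By adding noise, the server obtains $R_{i,t}$, and it may base later broadcasts on these reports. Robust privacy and post-processing give the first claim. The second holds because $m$ independent noise terms of variance $1/m$ sum to one of variance $1$.

*Part 2.* Put $\Sigma=\frac1m\sum_i\Sigma_i+I_p/m$. Since $k>p-r$, there is a unit vector $v$ such that $\phi=\Sigma^{-1}Av$ lies in $E$. Let

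$$\Phi=\phi^\top\Sigma\phi=\phi^\top Av.$$

Unbiasedness makes $A$ injective, so $\Phi>0$. Some device $i$ satisfies $\phi^\top(\Sigma_i+I_p/m)\phi\le\Phi$. For $u_i=\pm v$, the statistic $\langle R_i,\phi\rangle$ is Gaussian with mean $\pm\Phi$ and variance at most $\Phi$. Part 1 therefore gives $4\Phi\le\mu^2$.

The nominal filter output has covariance $m\Sigma$. The estimate of $\langle v,\sum_iu_i\rangle$ has the form $\langle c,S^*y\rangle$ with $A^\top c=v$. By the Cauchy–Schwarz inequality,

$$1=(c^\top\Sigma\phi)^2\le(c^\top\Sigma c)\,\Phi.$$

The variance $m\,c^\top\Sigma c$ is thus at least $m/\Phi\ge4m/\mu^2$.

*Part 3.* Let every device publish its reports, and feed their sum to the server together with independent noise outside $V$. This reproduces the nominal run, and Part 1 shows that it is locally private.

The error bound is a standard argument for the local model. Draw the bits independently and uniformly. The likelihood of the transcript factors over devices, so the bits remain independent given the transcript. Let $\bar b_i$ be the posterior mean of $b_i$. Then $\mathbb E|\bar b_i|$ is the total variation distance between the transcript laws for $b_i=1$ and $b_i=-1$. This is below $0.4$ under $1$-GDP. The Bayes risk is therefore

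$$\frac1{m^2}\sum_i\big(1-\mathbb E\bar b_i^2\big)\ge\frac{0.6}m.\qquad∎$$

**Remark 4** (Scope of the converse). Part 1 and the simulation in Part 3 use only post-processing, so they also hold for $(\varepsilon,\delta)$-DP. When $r=p$, lower bounds for fully interactive local protocols, such as those of [17], apply to OTA-FL. For the average of bits, the error $0.6/m$ should be compared with $16/(m^2\mu^2)$ from (5).

**Corollary 1** (Optimal guard number). If $\kappa\ge(mp/\Delta)^{c_0}$, then $g^*=\Theta(\min\{p,\Gamma\})$.

*Proof of Corollary 1.* The lower bound follows from Part 2 of Theorem 5 and Part 2 of Theorem 6.

For the upper bound, put $\rho=\log\kappa/(p\Delta)$ and $g'=\lceil c\Gamma\rceil$, with $c$ a large absolute constant. Then

$$\frac{g'}{e\pi p\Delta}\ge\frac{c}{e\pi}\left(1+\frac{\rho}{\log(2+\rho)}\right)\ge\sqrt{2+\rho}.$$

It follows that $(\pi p\Delta)^{g'}/g'!\le(2+\rho)^{-g'/2}\le\kappa^{-c/2}$, so $g'$ satisfies (4). The hypothesis also gives $\Gamma=\Omega(1)$, which absorbs rounding and the parity of $p$.

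If at least one data coordinate remains, our rule is amplifying by Theorem 3, equation (5) and $m\ge5$. Otherwise, the trivial bound $g^*\le p$ suffices. ∎

**Corollary 2** (Critical bandwidth). Consider the Fourier family with odd $p\ge3$.

1. If $\sqrt2\,\kappa\le(e\pi\Delta)^{-(p-1)}$, then GUARD runs with $k\ge1$.
2. If $\kappa\ge\sqrt m\,(4/\Delta)^p$, then $r=p$, so every robustly private protocol reduces to the local model.

*Proof of Corollary 2.* Since $p^{p-1}/(p-1)!\le e^{p-1}$, the first hypothesis implies (4) for $g=p-1$.

For Part 2, we use a classical interpolation estimate. Let $f\in V$, and let $t_0,\dots,t_{p-1}\in[1-\Delta,1]$ be consecutive points with spacing $\Delta/p$. Up to a unimodular factor, $f(t)$ is a polynomial of degree at most $p-1$ in $e^{2\pi\mathrm it}$. On the unit circle, nodes $j$ and $l$ are at distance at least $4|j-l|\Delta/p$. Lagrange interpolation gives

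$$\|f\|\le\sum_{j=0}^{p-1}\frac{(p/(2\Delta))^{p-1}}{j!\,(p-1-j)!}\,|f(t_j)|\le(e/\Delta)^{p-1}\Big(\sum_jf(t_j)^2\Big)^{1/2}.$$

Squaring and averaging over $t_0\in[1-\Delta,1-\Delta+\Delta/p]$ yields

$$\|f\|\le(e/\Delta)^{p-1}\sqrt{p/\Delta}\;\|f\|_{L^2[1-\Delta,1]}\le(4/\Delta)^p\|f\|_{L^2[1-\Delta,1]}.$$

Elements of $V$ vanish after time $1$, so $\|(I-P)D_\Delta f\|\ge\|f\|_{L^2[1-\Delta,1]}$. Hence $\sigma_p(\Delta)\ge(\Delta/4)^p\ge\sqrt m/\kappa$. ∎

**Remark 5** (Each imperfection is harmless alone). If $\Delta=0$, device noise gives full amplification for every $\kappa$. If $\kappa=1$, receiver noise gives it for every $\Delta$, provided the devices lower their amplitudes. The cost arises only when both are present. In particular, by Part 3 of Theorem 5, discarding receiver noise from the privacy analysis ($\kappa\to\infty$) leaves no amplification for any finite $p$ and any $\Delta>0$.

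## 5 Numerical Examples

The values below are evaluations of our formulas. We have not run training experiments.

Consider an offset of one tenth of a sample, with each device's noise received 10 dB above the receiver noise. Theorem 2 gives $\mu^2\ge\mu_{\rm loc}^2/18$. With $m=1000$, the noise of the devices would give $\mu^2\le\mu_{\rm loc}^2/1000$ under perfect timing.

Table 1 shows that the repair is inexpensive. For example, with $p=127$, offsets of up to one tenth of a sample and 60 dB of CSI uncertainty, 123 waveforms still carry data.

TABLE 1: Number of guard waveforms required by (4)

| Offset range $p\Delta$ (samples) | $\kappa=10$ (20 dB) | $\kappa=10^3$ (60 dB) | $\kappa=10^6$ (120 dB) |
|---|---|---|---|
| 0.01 | 1 | 2 | 4 |
| 0.1 | 2 | 4 | 7 |
| 1 | 10 | 13 | 18 |

## 6 Conclusions

Timing offsets and a common CSI attack together put a price in bandwidth on over-the-air privacy amplification. For large gain uncertainty, we determined this price up to a constant factor over all waveform families, and we attained it with Fourier subcarriers and a simple precoder. Our converse assumes a finite public waveform family and no shared keys.

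Two gaps remain. The constants in Theorem 5 are not optimized, so its second part is an asymptotic statement. Also, for arbitrary families we prove total loss of amplification once $\log(\kappa/m)$ is of order $p^3\log(2p/\Delta)$, whereas order $p\log(1/\Delta)$ suffices for Fourier subcarriers. We do not know whether the smaller threshold holds for every family.

## References

[1] Y. Tao, S. Chen, C. Zhang, D. Wang, D. Yu, X. Cheng, and F. Dressler, "Private over-the-air federated learning at band-limited edge," *IEEE Trans. Mobile Comput.*, 2024.

[2] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," in *Proc. IEEE ISIT*, 2020.

[3] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 1, 2021.

[4] B. Hasırcıoğlu and D. Gündüz, "Private wireless federated learning with anonymous over-the-air computation," in *Proc. IEEE ICASSP*, 2021.

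[5] H. Liu, J. Yan, and Y.-J. A. Zhang, "Differentially private over-the-air federated learning over MIMO fading channels," *IEEE Trans. Wireless Commun.*, 2024.

[6] H. Liang, H. Wen, K. Wu, K. B. Letaief, and H. Xing, "Differential privacy as a perk: Federated learning over multiple-access fading channels with a multi-antenna base station," arXiv:2510.23463, 2025.

[7] J. Liao, Z. Chen, and E. G. Larsson, "Over-the-air federated learning with privacy protection via correlated additive perturbations," in *Proc. Allerton Conf.*, 2022.

[8] S. Verdú, "The capacity region of the symbol-asynchronous Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 35, no. 4, 1989.

[9] S. Gollakota and D. Katabi, "ZigZag decoding: Combating hidden terminals in wireless networks," in *Proc. ACM SIGCOMM*, 2008.

[10] Y. Shao, D. Gündüz, and S. C. Liew, "Federated edge learning with misaligned over-the-air computation," *IEEE Trans. Wireless Commun.*, vol. 21, no. 6, 2022.

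[11] A. Şahin and R. Yang, "A survey on over-the-air computation," arXiv:2210.11350, 2022.

[12] H. J. Landau and H. Widom, "Eigenvalue distribution of time and frequency limiting," *J. Math. Anal. Appl.*, vol. 77, 1980.

[13] G. M. Bergman and H. W. Lenstra, Jr., "Subgroups close to normal subgroups," *J. Algebra*, vol. 127, 1989.

[14] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, vol. 84, no. 1, 2022.

[15] T. Ando, C.-K. Li, and R. Mathias, "Geometric means," *Linear Algebra Appl.*, vol. 385, pp. 305–334, 2004.

[16] J. van de Beek and F. Berggren, "N-continuous OFDM," *IEEE Commun. Lett.*, vol. 13, no. 1, 2009.

[17] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *Proc. COLT*, 2019.
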